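# A SQUARE-ROOT LAW FOR THE WORST-CASE SPEEDUP OF DETERMINISTIC BLACK-BOX TIME-PARALLEL SOLVERS IN PARABOLIC SIMULATION AND CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much time $P\le N$ processors can save on $N$ backward Euler steps of a linear parabolic problem whose spatial matrix depends arbitrarily on time. The methods considered are deterministic and access the problem through spatial solves at single time levels. Time is measured in rounds of concurrent solves. For a tolerance $\epsilon\le 1/(8P)$, the best worst-case speedup with a prescribed schedule of solves has exact order $\max\{1,(P/\log(1/\epsilon))^{1/2}\}$. Adaptive scheduling gains at most a factor of order $(1+\log(N/P))^{1/2}$. Up to logarithmic factors, the same square-root law holds for optimal control with a purely terminal target, for large $N$ and small tolerances. Merging the time-parallel iteration with the optimization iteration therefore cannot restore scalability. The upper bounds use a windowed splitting iteration and a block diagonal preconditioner for the saddle point system. The lower bounds rest on a combinatorial trade-off between work and depth.

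**Key words.** Parabolic PDE, parallel-in-time methods, parareal, preconditioners, control problems, lower bounds

**AMS subject classifications.** 49J20, 65F08, 65Y05, 68Q17

## 1. Introduction.

Let $A(t)$ and $B(t)$ be spatial discretizations of an elliptic operator and a control operator, written in $L^2$-orthonormal coordinates, and let $|\cdot|$ denote the Euclidean norm. We consider the state equation

$$y'+A(t)y=B(t)u\quad\text{for }0<t<1,\qquad y(0)=y_o. \tag{1.1}$$

Given a target $\tilde y$ and parameters $r>0$ and $q,s\ge0$, the control problem is to minimize

$$J(u)=\frac q2\int_0^1|y-\tilde y|^2dt+\frac r2\int_0^1|u|^2dt+\frac s2|y(1)-\tilde y(1)|^2. \tag{1.2}$$

We assume only that $v^TA(t)v\ge0$ for all $v$ and that $|B(t)|\le1$. Time is discretized by $N$ backward Euler steps of size $\tau=1/N$.

For constant $A$, Mathew, Sarkis and Schaerer [15] built a saddle point preconditioner from the parareal algorithm [11]. Their aims were to scale with the number of time subintervals and to avoid a double iteration; see also [14]. Scalability results for other control algorithms with constant coefficients appear in [2, 7, 13]. For a time-dependent state equation, the solvers of [18, 4] converge independently of $N$ when all $A(t)$ are uniformly spectrally equivalent to one matrix. The survey [8] describes many further methods. These works analyze particular algorithms, and the general lower bounds of [21] are only logarithmic in the problem size.

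In this paper we ask how scalable *any* black-box method can be when no structure in time is available. Let $1\le P\le N$ and $L=\log(1/\epsilon)$. Put

$$\lambda=1\ \text{ for methods with a fixed schedule},\qquad \lambda=1+\log(N/P)\ \text{ for general deterministic methods}. \tag{1.3}$$

The model is defined in § 2. Throughout, $c$ and $C$ denote positive absolute constants.

Let $R_{\rm sim}$ be the least worst-case number of rounds needed to compute the final state, with $u=0$, within $\epsilon|y_o|$. For $\epsilon\le1/(8P)$ we prove

$$c\,N\min\Big\{1,\sqrt{\frac{L}{\lambda P}}\Big\}\ \le\ R_{\rm sim}\ \le\ C\,N\min\Big\{1,\sqrt{\frac LP}\Big\}. \tag{1.4}$$

In particular, for $\epsilon\le\tau/8$ no deterministic black-box method has a worst-case speedup $N/R_{\rm sim}$ above $C\sqrt P$.

Let $R_{\rm opt}$ be the corresponding number for computing the optimal control within $\epsilon|\tilde y(1)|$, when $q=0$ and $y_o=0$. For $r\le s$, $N\ge10^4$ and $\epsilon\le e^{-64}r/s$ we prove

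$$c\,NL\sqrt{\frac sr}\,\frac1{\sqrt{\lambda P}}\ \le\ R_{\rm opt}\ \le\ C\,NL\sqrt{\frac sr}\,\sqrt{\frac{\log 2P}{P}}. \tag{1.5}$$

Thus the cost $L\sqrt{s/r}$ of optimization and the cost $N/\sqrt P$ of crossing the time interval multiply, however the two iterations are interleaved.

The closest earlier results concern depth alone. A power of degree $N$ can be approximated by a polynomial of degree $O(\sqrt{NL})$ [19], and the same count was recently obtained for quantum queries to a product of noncommuting projections [22]. This corresponds to the endpoint $P=N$ of (1.4). A depth bound of order $\sqrt N$ would still permit linear speedup on up to $\sqrt N$ processors, which is the range in which parareal is meant to scale. Our lower bounds exclude this. They show that a method with speedup $\sigma\gg1$ must solve at each time level, on average, at least $c\sigma L/\lambda$ times.

Several ingredients are known. The splitting iteration is that of Peaceman and Rachford [12], whose contraction for cocoercive operators is studied in [9]. Alternating between local and global stages over a whole time interval also underlies the LATIN method [10]. The lower bounds use resisting oracles [16], Nesterov's tridiagonal example [17], and the dragging of a vector by slowly turning projections [1]. The idea of hiding information in components that have not been queried comes from finite-sum optimization [20]. There the components are unordered. Here they must act in temporal order, and Lemma 4.1, the main new tool, deals with this constraint.

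The paper proceeds as follows. In § 2 we describe the discrete problem and the cost model. In § 3 we construct the algorithms. In § 4 we prove the combinatorial lemma, and in § 5 we derive the lower bounds, including one for preconditioners of the type studied in [15].

## 2. The saddle point system and the cost model.

Let $A_l,B_l\in\mathbb R^{n_x\times n_x}$ for $1\le l\le N$, padded with zeros if necessary. We call these matrices *admissible* if $v^TA_lv\ge0$ for all $v$ and $|B_l|\le1$. The discrete state equation is

$$y_l-y_{l-1}+\tau A_ly_l=\tau B_lu_l,\qquad y_0=y_o. \tag{2.1}$$

Bold letters denote block vectors and matrices over the *levels* $1,\dots,N$. Let $\mathbf D$ be block lower bidiagonal, with $I$ on the diagonal and $-I$ below it, and let $\boldsymbol\Gamma=\operatorname{diag}(0,\dots,0,I)$. Define

$$\mathbf E=\mathbf D+\tau\operatorname{diag}(A_l),\quad \mathbf B=\tau\operatorname{diag}(B_l),\quad \mathbf K=q\tau\mathbf I+s\boldsymbol\Gamma,\quad \mathbf G=r\tau\mathbf I .$$

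With the rectangle rule in (1.2) and $\mathbf f=(y_o,0,\dots,0)$, the optimality system is

$$\mathbf H\begin{bmatrix}\mathbf y\\ \mathbf u\\ \mathbf p\end{bmatrix}:=\begin{bmatrix}\mathbf K&0&\mathbf E^T\\0&\mathbf G&-\mathbf B^T\\ \mathbf E&-\mathbf B&0\end{bmatrix}\begin{bmatrix}\mathbf y\\ \mathbf u\\ \mathbf p\end{bmatrix}=\begin{bmatrix}\mathbf K\tilde{\mathbf y}\\0\\ \mathbf f\end{bmatrix}. \tag{2.2}$$

We write $\|\mathbf u\|_\tau^2=\tau|\mathbf u|^2$ and $\|\mathbf y\|_{\mathbf K}^2=\mathbf y^T\mathbf K\mathbf y$. We also use the norm given by

$$\mathbf Q=\tau\mathbf I+\boldsymbol\Gamma+\mathbf D^T\mathbf D .$$

Let $\mathbf y=\mathbf E^{-1}\mathbf f$ for an arbitrary $\mathbf f$. Since $|(I+\tau A_l)^{-1}|\le1$, we have $\max_l|y_l|\le\sum_l|f_l|$. Also $|\mathbf D\mathbf y|^2+|y_N|^2=2\mathbf y^T\mathbf D\mathbf y\le2\mathbf y^T\mathbf f$. Therefore

$$|\mathbf D\mathbf y|\le\sqrt2\sum_l|f_l|,\qquad \|\mathbf y\|_{\mathbf Q}\le\sqrt3\sum_l|f_l|,\qquad \|\mathbf E^{-1}\mathbf B\mathbf u\|_{\mathbf Q}\le\sqrt3\,\|\mathbf u\|_\tau. \tag{2.3}$$

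**The model.** A *solve at level $l$* returns $F(A_l,A_l^T,B_l,B_l^T)v$. The method chooses the argument $v\in\mathbb R^{n_x}$ and the expression $F$. The expression is built from real linear combinations, products and matrix functions, such as inverses and exponentials, and must be defined for all admissible matrices.

A *round* consists of at most $P$ solves, all specified before any of their results is available. A *deterministic method* chooses each round and its final output as arbitrary functions of the data vectors, the parameters and all earlier results. Communication and all other computation are free. The worst case is taken over all dimensions, admissible matrices and data.

Let $S_\rho$ be the set of levels *visited* by a solve in round $\rho$. The sequence $S_1,\dots,S_R$ is the *schedule*. It is *fixed* if it does not depend on the matrices or the data vectors. The arguments and expressions may still depend on earlier results.

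*Remark 1.* Parareal and multigrid reduction in time [6] have fixed schedules when their coarse steps use coefficients sampled at single levels. So do diagonalization methods with a frozen coefficient, and Krylov accelerations of all of these. A method that stops early is padded to its worst-case length. Methods that read matrix entries, coarsen the operator in space, or solve with averages of the $A_l$ lie outside the model.

## 3. A windowed approximation of $\mathbf E^{-1}$ and the block preconditioner.

**First Algorithm.** To approximate $\mathbf E^{-1}\mathbf f$, fix $0<\delta\le1/8$ and put

$$k=\Big\lceil2\sqrt{P\log(4P^2/\delta)}\Big\rceil,\qquad \theta=\frac k{2P}.$$

If $k>P$, use sequential time stepping. Otherwise, cut the levels into $\lceil N/P\rceil$ consecutive windows of at most $P$ levels, and treat the windows in order.

Within a window, number the levels from $1$. Let $\bar y_0$ be the last value computed in the previous window, or zero in the first window. Start from $y^0_l=\bar y_0$ and keep $y_0^i=\bar y_0$. For $i=0,\dots,k$ solve

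$$(\theta I+\tau A_l)z_l^i=\theta y_l^i-(y_l^i-y_{l-1}^i)+f_l, \tag{3.1}$$

$$\theta y_l^{i+1}+(y_l^{i+1}-y_{l-1}^{i+1})=\theta z_l^i-\tau A_lz_l^i+f_l. \tag{3.2}$$

Then set

$$\bar y_l=\bar y_{l-1}-\tau A_lz_l^k+f_l. \tag{3.3}$$

Step (3.1) is one round, and it also yields $\tau A_lz_l^i$. Steps (3.2) and (3.3) are recurrences with scalar coefficients, which a parallel scan evaluates in $O(\log 2P)$ stages of vector operations. The algorithm defines a linear map $\bar{\mathbf y}=\mathbf M\mathbf f$. Running the transposed operations in reverse order applies $\mathbf M^T$ in the same number of rounds.

The next lemma shows why (3.3) prevents errors from accumulating over the windows.

**LEMMA 3.1.** *On any interval of levels, suppose that*

$$\bar y_l-\bar y_{l-1}+\tau A_lz_l=f_l,\qquad y_l-y_{l-1}+\tau A_ly_l=f_l,$$

*with the same starting value. Put $\mathbf e=\bar{\mathbf y}-\mathbf y$ and $\mathbf d=\bar{\mathbf y}-\mathbf z$. Then $\max_l|e_l|\le|\mathbf d|$ and $|\mathbf D\mathbf e|\le2|\mathbf d|$.*

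*Proof.* Since $e_l-e_{l-1}=-\tau A_l(e_l-d_l)$, we have $(e_l-e_{l-1})^Te_l\le(e_l-e_{l-1})^Td_l$. Sum up to level $j$ and put $t^2=\sum_{l\le j}|e_l-e_{l-1}|^2$. This gives $|e_j|^2+t^2\le2t|\mathbf d|$, which implies both claims. □

**LEMMA 3.2.** *Let $k\le P$. In one window, let $\hat{\mathbf y}$ be the exact solution starting from $\hat y_0=\bar y_0$. Then*

$$|\bar{\mathbf y}-\mathbf z^k|\le\delta\Big(\sum_l|\hat y_l-\hat y_{l-1}|^2\Big)^{1/2}.$$

*Proof. Part 1* (contraction). Restrict $\mathbf D$ to the window. Put

$$\mathbf e^i=\mathbf y^i-\hat{\mathbf y},\quad \boldsymbol\zeta^i=\mathbf z^i-\hat{\mathbf y},\quad \mathbf a^i=(\theta+\mathbf D)\mathbf e^i,\quad \mathbf b^i=(\theta-\mathbf D)\mathbf e^i .$$

By (3.1) and (3.2), $b_l^i=(\theta+\tau A_l)\zeta_l^i$ and $a_l^{i+1}=(\theta-\tau A_l)\zeta_l^i$. Hence $|a_l^{i+1}|\le|b_l^i|$ at every level. With $\omega=1-\theta^2$, expanding the squares gives

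$$(1-\theta)|a_l^i|^2-(1+\theta)|b_l^i|^2=2\theta\big(\omega|e_l^i|^2-|e_{l-1}^i|^2\big).$$

Multiply by $\omega^{l-1}$ and sum over $l$. Since $e_0^i=0$, the right side telescopes to a nonnegative number. Consequently,

$$\sum_l\omega^{l-1}|b_l^{i+1}|^2\le\frac{1-\theta}{1+\theta}\sum_l\omega^{l-1}|b_l^i|^2 .$$

As $\theta\le1/2$, we have $\omega^{-1/2}\le e^{\theta^2}$, and so

$$|\mathbf b^k|\le e^{P\theta^2-k\theta}|\mathbf b^0|=e^{-k^2/(4P)}|\mathbf b^0|.$$

*Part 2* (the defect). We have $|\mathbf D^{-1}|\le P$ and $1+\theta P\le k$, so $|\mathbf b^0|\le k|\mathbf D\mathbf e^0|$. Subtracting (3.2) from (3.3) yields $\mathbf D(\bar{\mathbf y}-\mathbf y^{k+1})=\theta(\mathbf y^{k+1}-\mathbf z^k)$. Thus

$$\bar{\mathbf y}-\mathbf z^k=(\mathbf I+\theta\mathbf D^{-1})(\mathbf e^{k+1}-\boldsymbol\zeta^k).$$

Both $|\mathbf e^{k+1}|$ and $|\boldsymbol\zeta^k|$ are at most $|\mathbf b^k|/\theta$, because $\mathbf D$ and $A_l$ have nonnegative symmetric parts. Therefore

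$$|\bar{\mathbf y}-\mathbf z^k|\le\frac{2k^2}\theta e^{-k^2/(4P)}|\mathbf D\mathbf e^0|\le4P^2e^{-k^2/(4P)}|\mathbf D\mathbf e^0|\le\delta|\mathbf D\mathbf e^0|.$$

Finally, $(\mathbf D\mathbf e^0)_l=\hat y_{l-1}-\hat y_l$. □

**THEOREM 3.3.** *Let $1\le P\le N$ and $0<\delta\le1/8$. The First Algorithm takes at most $CN\sqrt{\log(2P/\delta)/P}$ rounds with a fixed schedule. For all admissible matrices, the solution $\mathbf y=\mathbf E^{-1}\mathbf f$ and the error $\mathbf e=\mathbf M\mathbf f-\mathbf y$ satisfy*

$$\max_l|e_l|\le2\delta|\mathbf D\mathbf y|,\qquad\|\mathbf e\|_{\mathbf Q}\le5\delta\|\mathbf y\|_{\mathbf Q}. \tag{3.4}$$

*Proof.* If $k>P$, the result is exact and takes $N\le kN/P$ rounds. Otherwise the number of rounds is $(k+1)\lceil N/P\rceil\le3kN/P$.

In the latter case, let $\mathbf d$ collect $\bar{\mathbf y}-\mathbf z^k$ over all windows. By Lemma 3.1 in one window, the increments of $\hat{\mathbf y}$ and $\bar{\mathbf y}$ differ in norm by at most twice the local norm of $\mathbf d$. Insert this into Lemma 3.2, take the Euclidean norm over the windows, and apply Lemma 3.1 on the whole interval:

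$$|\mathbf d|\le\delta\big(|\mathbf D\bar{\mathbf y}|+2|\mathbf d|\big)\le\delta\big(|\mathbf D\mathbf y|+4|\mathbf d|\big).$$

Hence $|\mathbf d|\le2\delta|\mathbf D\mathbf y|$. Lemma 3.1 gives the first estimate in (3.4), and also $\|\mathbf e\|_{\mathbf Q}^2\le6|\mathbf d|^2\le24\delta^2\|\mathbf y\|_{\mathbf Q}^2$. □

Taking $\delta=\epsilon/3$ and using (2.3) proves the upper bound in (1.4), since sequential stepping is always available.

**Second Algorithm.** Take $\delta=1/10$ and solve (2.2) by MINRES, starting from zero, with the preconditioner

$$\mathbf P^{-1}=\operatorname{blockdiag}\big((\mathbf K+r\mathbf Q)^{-1},\ \mathbf G^{-1},\ (q+r+s)\,\mathbf M^T\mathbf Q\mathbf M\big).$$

The first two blocks involve only scalar matrices in time.

**THEOREM 3.4.** *Let $r>0$, $q,s\ge0$ and $\chi=(1+(q+s)/r)^{1/2}$. For all admissible matrices, $\operatorname{cond}(\mathbf P^{-1}\mathbf H)\le124\chi$. For $1\le P\le N$ and $0<\epsilon\le1$, the Second Algorithm finds a control $\bar{\mathbf u}$ with*

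$$\|\bar{\mathbf u}-\mathbf u\|_\tau\le\epsilon\big(|y_o|+\max_l|\tilde y_l|\big)$$

*in at most $C\chi\log(2\chi/\epsilon)\,N\sqrt{\log(2P)/P}$ rounds with a fixed schedule.*

*Proof.* By (3.4), $\frac12\|\mathbf y\|_{\mathbf Q}\le\|\mathbf M\mathbf E\mathbf y\|_{\mathbf Q}\le\frac32\|\mathbf y\|_{\mathbf Q}$. In coordinates orthonormal for $\mathbf P$, the matrix $\mathbf H$ becomes $\begin{bmatrix}\mathcal A&\mathcal C^T\\ \mathcal C&0\end{bmatrix}$ with $0\le\mathcal A\le I$. If $x$ represents a pair $(\mathbf y,\mathbf u)$, then

$$|x|^2=\|\mathbf y\|_{\mathbf K}^2+r\|\mathbf y\|_{\mathbf Q}^2+r\|\mathbf u\|_\tau^2,\qquad|\mathcal Cx|=\chi\sqrt r\,\|\mathbf M(\mathbf E\mathbf y-\mathbf B\mathbf u)\|_{\mathbf Q}.$$

*Upper bound.* By (2.3), $|\mathcal Cx|\le\frac32\chi\sqrt r\,(\|\mathbf y\|_{\mathbf Q}+\sqrt3\|\mathbf u\|_\tau)\le3\chi|x|$. The block matrix therefore has norm at most $4\chi$.

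*Lower bound.* We follow Brezzi's argument [3]. On $\ker\mathcal C$, (2.3) gives $x^T\mathcal Ax\ge|x|^2/4$. On the subspace $\mathbf u=0$, the inequality $\mathbf K\le(q+s)\mathbf Q$ gives $|\mathcal Cx|\ge|x|/2$. This restriction of $\mathcal C$ is square, so $\mathcal C$ is onto and its singular values are at least $1/2$.

Suppose that $\mathcal Ax+\mathcal C^Tp=g_1$ and $\mathcal Cx=g_2$, with $|g_1|,|g_2|\le1$. Write $x=x_0+x_1$ with $x_0\in\ker\mathcal C$ and $x_1\perp\ker\mathcal C$. Successively,

$$|x_1|\le2,\qquad|x_0|\le4(1+2)=12,\qquad|x|\le13,\qquad|p|\le2(1+13)=28.$$

The inverse thus has norm at most $31$, which proves the bound on the condition number.

MINRES consequently reduces the $\mathbf P^{-1}$-norm of the residual by a factor $\eta$ in $C\chi\log(2/\eta)$ iterations [5, Theorem 4.14]. By (2.3), that norm is initially at most $3\chi\sqrt r\,(|y_o|+\max_l|\tilde y_l|)$. Moreover, $\sqrt r\,\|\bar{\mathbf u}-\mathbf u\|_\tau$ is at most $31$ times the current residual norm. Take $\eta=\epsilon/(93\chi)$. Each iteration applies $\mathbf M$, $\mathbf M^T$ and $\mathbf H$ once, and $\mathbf H$ takes at most $4\lceil N/P\rceil$ rounds. □

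When $q=0$ only $\tilde y_N$ enters (2.2), so this proves the upper bound in (1.5).

*Remark 2.* The condition number bound in [15, Theorem 4.4] is for constant $A$ and contains $s/\tau$. The bound above does not depend on $\tau$.

## 4. Routes through a schedule.

The hard problems will pass a vector along a chain of new directions. Each link will be placed on levels that the method has not visited since it discovered the previous direction.

Let $\mathcal I$ be an interval of levels. A *route* in $\mathcal I$ of *width* $m$ and *length* $n$ consists of sets $T_1,\dots,T_n\subset\mathcal I$, each with $m$ elements, and integers $0=\rho_0<\rho_1<\dots<\rho_n=R+1$, such that

$$\max T_j<\min T_{j+1},\qquad T_j\cap S_\rho=\emptyset\quad\text{for }\rho_{j-1}<\rho<\rho_j. \tag{4.1}$$

A rule for constructing a route is *online* if $S_1,\dots,S_\rho$ determine whether $\rho_j=\rho$ and, in that case, determine $T_j$. The last set $T_n$ is chosen after round $R$.

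**LEMMA 4.1.** *Let $\mathcal I$ have $N'\le N$ levels, let $|S_\rho|\le P\le N$, and let $m,R\ge1$ satisfy $4mR\le N'$. Put $W=\sum_\rho|S_\rho\cap\mathcal I|$.*

*(a) There is a route of width $m$ and length at most $1+8W/N'$.*

*(b) There are $H=\lfloor N'/2\rfloor+1$ online rules, independent of the schedule, whose routes have width $m$ and mean length at most $1+8(1+\log(N/P))PR/N'$.*

*Proof.* Number the levels of $\mathcal I$ from $1$ to $N'$.

*Part 1* (a known schedule). Form $M=\lfloor N'/(2m)\rfloor$ consecutive blocks of $2m$ levels. Then $M\ge2R$ and $mM\ge N'/4$.

For a block $x$ and $0\le\rho\le R$, let $\nu_x(\rho)$ be the largest $\rho'\le R+1$ such that at least $m$ levels of the block are unvisited in all rounds strictly between $\rho$ and $\rho'$. The function $\nu_x$ is nondecreasing, and $\nu_x(\rho)>\rho$. If $\nu_x(\rho)\le R$, then by maximality the block receives more than $m$ visits in the rounds $(\rho,\nu_x(\rho)]$.

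Let $n=\lfloor8W/N'\rfloor+1$, and suppose that no route has length at most $n$. Set $g_0(x)=g_j(0)=0$ and

$$g_j(x)=\max\big\{g_j(x-1),\ \nu_x(g_{j-1}(x-1))\big\},\qquad1\le j\le n,\quad1\le x\le M.$$

By induction, $g_j(x)$ is the last $\rho_i$ of a sequence satisfying (4.1) with $i\le j$ sets, all in the first $x$ blocks. Our supposition therefore gives $g_j(x)\le R$, and the recursion is well defined. Also by induction, $g_j(x)$ is nondecreasing in both $j$ and $x$.

We count the $nM$ pairs $(j,x)$. At most $nR$ of them have $g_j(x)>g_j(x-1)$. For each remaining pair, $\nu_x(g_{j-1}(x-1))\le g_j(x-1)$. Block $x$ then receives more than $m$ visits in the rounds

$$\big(g_{j-1}(x-1),\ g_j(x-1)\big].$$

For fixed $x$ these intervals are disjoint, so there are at most $W/m$ such pairs. Hence $n(M-R)\le W/m$. It follows that $n\le2W/(mM)\le8W/N'$, a contradiction.

*Part 2* (online rules). For each integer $0\le\iota\le N'/2$, put $\xi(\rho)=\iota+m\rho$. Note that $\xi(R+1)\le N'$.

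Suppose that $\rho_{j-1}=a\le R$. For $b>a$, let $Z(b)$ be the set of levels in $(\xi(a),\xi(b)]$ that are unvisited in all rounds strictly between $a$ and $b$. Thus $|Z(a+1)|=m$. Let $\rho_j$ be the first $b\in(a,R]$ with $|Z(b+1)|<m$, or $R+1$ if there is none. Let $T_j$ consist of the first $m$ elements of $Z(\rho_j)$. This rule is online, and (4.1) holds.

To count the sets, put $d=N/P$ and define, for integers $i$,

$$\psi(i)=\frac1{\max\{m,|i|\}}\quad\text{if }|i|\le md,\qquad\psi(i)=0\quad\text{otherwise}.$$

Then $\sum_i\psi(i)\le3+2\log d$.

Consider an index $j$ with $\rho_j\le R$, and put $t=\rho_j-\rho_{j-1}$. At most $R/d$ indices have $t>d$. Now let $t\le d$. The interval $(\xi(\rho_{j-1}),\xi(\rho_j+1)]$ has $m(t+1)$ levels, and fewer than $m$ of them escape a visit in the rounds $(\rho_{j-1},\rho_j]$. These rounds therefore contain more than $mt$ visits $(l,\rho)$ with $|l-\xi(\rho)|\le mt$. Their weights $\psi(l-\xi(\rho))$ sum to at least $1$.

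Different indices use disjoint sets of rounds. The length $n_\iota$ of the route thus satisfies

$$n_\iota\le1+\frac Rd+\sum_{\rho=1}^R\ \sum_{l\in S_\rho\cap\mathcal I}\psi(l-m\rho-\iota).$$

Averaging over the $H\ge N'/2$ values of $\iota$ bounds the mean length by $1+(7+4\log d)PR/N'$. □

For a fixed schedule the route in (a) is known in advance, so we regard it as an online family with $H=1$. In both cases of (1.3) we therefore have an online family with mean length

$$\bar n\le1+8\lambda PR/N'. \tag{4.2}$$

## 5. Lower bounds for simulation, preconditioning and control.

We first show that $m$ symmetric backward Euler steps can turn a vector through a right angle with little loss.

**LEMMA 5.1.** *Let $e,e'$ be orthonormal, $0<\vartheta\le1$ and $m\vartheta\ge8$. There are symmetric matrices $0\le C_i\le\vartheta I$, with ranges in $\operatorname{span}\{e,e'\}$, such that*

$$(I+C_m)^{-1}\cdots(I+C_1)^{-1}e=\mu e',\qquad\exp\Big(-\frac8{m\vartheta}\Big)\le\mu\le1.$$

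*Proof.* Put $\phi=\pi/(2m)$ and $x=\phi^2/\vartheta$, so that $x\le0.04\vartheta$. Let $\mu_0=\cos\phi-2x$. Then $\mu_0\ge1-\frac52x\ge\max\{0.9,\exp(-3x)\}$. Define

$$v_i=\cos(i\phi)e+\sin(i\phi)e',\qquad w_i=v_{i-1}-\mu_0v_i,\qquad C_i=\frac{w_iw_i^T}{2x\mu_0}.$$

Since $w_i^Tv_i=2x$, we have $(I+C_i)\mu_0v_i=v_{i-1}$. Since $|w_i|^2=\sin^2\phi+4x^2$, we have $|C_i|\le(\vartheta+4x)/(2\mu_0)\le\vartheta$. Finally, $\mu=\mu_0^m\ge\exp(-3\pi^2/(4m\vartheta))$. □

To *install a gate* $e\to e'$ on a set $T$ of $m$ levels means to add $C_i$ to $\tau A_l$ at the $i$th level $l$ of $T$.

We build the matrices while the method runs, starting from zero. A *new vector* is a unit vector orthogonal to all vectors introduced earlier and to all arguments announced so far. Once the method has finished, a new vector must also be orthogonal to every block of its output.

At each level, one of $A_l,B_l$ will remain zero and the other will be a symmetric matrix $X$. A solve then returns $g(X)v$ for a scalar function $g$. The following observation keeps the construction consistent.

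**(∗)** *Suppose that $X$ vanishes on a subspace $Y$, and that $X'$ is symmetric with range in $Y$. Then $g(X+X')v=g(X)v$ for every $v\perp Y$.*

Indeed, the two matrices agree on their common invariant subspace $Y^\perp$.

**THEOREM 5.2.** *Let $1\le P\le N$, $\Lambda\le N$, $1\le R\le\Lambda/64$ and $n_x\ge N^2$. For every deterministic method with $R$ rounds, there are a unit vector $y_o$ and symmetric matrices $0\le A_l\le\Lambda I$ such that, with $\mathbf u=0$, the output $\bar y$ satisfies*

$$|\bar y-y_N|\ge\exp\Big(-1-\frac{512\,\lambda PR^2}{N\Lambda}\Big). \tag{5.1}$$

*Proof. Part 1* (construction). Put $\vartheta=\Lambda/N$ and $m=\lfloor N/(4R)\rfloor$. Then $m\vartheta\ge\Lambda/(8R)\ge8$. Take the online family (4.2) on all $N$ levels. Give each of its $H$ routes a new vector $e_0^\iota$, and set $y_o=H^{-1/2}\sum_\iota e_0^\iota$.

In round $\rho$, the method first announces its solves. For every route with $\rho_j=\rho$, introduce a new vector $e_j^\iota$ and install the gate $e_{j-1}^\iota\to e_j^\iota$ on $T_j$. Then answer the solves using the current matrices. After the output has been given, install the last gate of each route in the same way. Fewer than $N^2$ arguments and introduced vectors occur, so new vectors are always available.

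*Part 2* (consistency). Gates that share a level act on orthogonal planes, so $0\le A_l\le\Lambda I$ throughout.

Consider the installation of a gate on $T_j$, and a solve at a level of $T_j$ that was answered earlier. By (4.1), this solve occurred no later than round $\rho_{j-1}$. For $j=1$ there is no such solve. For $j>1$ its argument was announced before $e_{j-1}^\iota$ was introduced, so it is orthogonal to the plane of the gate. By (∗), its answer does not change. On the final matrices, the method therefore performs the same computation and gives the same output.

*Part 3* (the error). The gates of each route act in temporal order. With $\mu$ from Lemma 5.1,

$$y_N=H^{-1/2}\sum_\iota\mu^{n_\iota}e_{n_\iota}^\iota .$$

This vector is orthogonal to $\bar y$. By Jensen's inequality and (4.2),

$$|\bar y-y_N|\ge|y_N|\ge\exp\Big(-\frac{8\bar n}{m\vartheta}\Big)\ge\exp\Big(-1-\frac{512\lambda PR^2}{N\Lambda}\Big).\qquad\square$$

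Take $\Lambda=N$ and $\epsilon\le1/8$. Then $L-1\ge L/2$, and accuracy $\epsilon$ requires $R\ge\frac N{64}\min\{1,\sqrt{L/(\lambda P)}\}$. This completes the proof of (1.4).

*Remark 3.* The hard problems can be made coercive. Replacing $A_l$ by $I+(1+\tau)A_l$ multiplies $y_N$ by $(1+\tau)^{-N}\ge1/e$, and a solve with either matrix is a solve with the other. Thus (5.1), with an extra factor $1/e$, also holds for $I\le A_l\le(1+2\Lambda)I$.

We next consider the spectral equivalence on which the analysis in [15, Theorem 4.1] rests.

**COROLLARY 5.3.** *Let $q>0$, $s\ge0$, $1\le P\le N$ and $PR\ge N$. Suppose that a deterministic method with a fixed schedule of $R$ rounds applies a symmetric linear operator $\mathbf T$, which may depend on the $A_l$. Suppose also that, in every dimension and for all symmetric $0\le A_l\le NI$,*

$$\gamma_{\min}\|\mathbf E^{-1}\mathbf f\|_{\mathbf K}^2\le\mathbf f^T\mathbf T\mathbf f\le\gamma_{\max}\|\mathbf E^{-1}\mathbf f\|_{\mathbf K}^2\quad\text{for all }\mathbf f,$$

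*where $\gamma_{\min}>0$. Then $\gamma_{\max}/\gamma_{\min}\ge cN^2/(PR^2)$.*

*Proof.* Put $m=8\lceil1+32PR/N\rceil$ and $N'=4mR\le1088PR^2/N$. If $N'>N/2$, the claim follows from $\gamma_{\max}\ge\gamma_{\min}$. Otherwise the first half of the levels contains at least $N/(4N')$ disjoint intervals of length $N'$. One of them, $\mathcal I$, receives at most $4PRN'/N$ visits. By Lemma 4.1(a), it contains a route of width $m$ and length $n\le m/8$.

Let $\mathbf f_1$ equal $e_0$ at the first level of $\mathcal I$ and zero elsewhere. Run the preceding construction on this input, with $H=1$ and $\vartheta=1$. Then $\mu^n\ge\exp(-1)$, and $e_n$ is orthogonal to every block of $\mathbf T\mathbf f_1$.

Let $\mathbf f_2$ equal $\mu^ne_n$ at the first level after $\mathcal I$ and zero elsewhere. Since $\mathbf f_2^T\mathbf T\mathbf f_1=0$, the form of $\mathbf T$ takes the same value on $\mathbf f_1+\mathbf f_2$ and on $\mathbf f_1-\mathbf f_2$. However, $\mathbf E^{-1}(\mathbf f_1-\mathbf f_2)$ vanishes outside $\mathcal I$, whereas $\mathbf E^{-1}(\mathbf f_1+\mathbf f_2)$ equals $2\mu^ne_n$ after $\mathcal I$. Hence

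$$\|\mathbf E^{-1}(\mathbf f_1-\mathbf f_2)\|_{\mathbf K}^2\le qN'/N,\qquad\|\mathbf E^{-1}(\mathbf f_1+\mathbf f_2)\|_{\mathbf K}^2\ge q/4.$$

It follows that $\gamma_{\max}/\gamma_{\min}\ge N/(4N')$. □

*Remark 4.* With $P\le\sqrt N$ subintervals and $n\ge1$ parareal iterations, the preconditioner of [15] takes $R=O(nN/P)$ rounds. On the present class its worst-case ratio $\gamma_{\max}/\gamma_{\min}$ is therefore at least $cP/n^2$. This holds for every coarse propagator made of a bounded number of solves at prescribed levels.

For the control problem we force the method to cross the time interval many times.

**THEOREM 5.4.** *Let $q=0$, $0<r\le s$, $y_o=0$, $N\ge10^4$ and $1\le P\le N$. Let $R\ge1$, and let $n_x$ be sufficiently large in terms of $N$ and $R$. For every deterministic method with $R$ rounds, there are a unit target $\tilde y_N$ and symmetric matrices $0\le A_l\le NI$ and $0\le B_l\le I$ such that the output $\bar{\mathbf u}$ and the optimal control $\mathbf u$ satisfy*

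$$\|\bar{\mathbf u}-\mathbf u\|_\tau\ge\exp\Big(-32\sqrt{\frac rs}\,\Big(1+\frac{384R\sqrt{\lambda P}}N\Big)\Big). \tag{5.2}$$

*Proof. Part 1* (periods and stages). Put $N_1=\lfloor N/8\rfloor$. Call the first $N_1$ levels *early* and the last $N_1$ levels *late*. At these levels $A_l=0$, and at all others $B_l=0$. Reserve the level $l^*=N-N_1$. The remaining levels form an interval $\mathcal I$ of length $N'\ge N/2$. Define

$$h=\lceil\sqrt{\lambda P}\rceil,\qquad m=12h,\qquad R_0=\lfloor N/(96h)\rfloor .$$

Since $\lambda P\le N$ and $N\ge10^4$, we have $R_0\ge1$. Also $4mR_0\le N'$.

Divide the rounds into periods of $R_0$ rounds, padding the last period. In each period take the online family (4.2) of $H$ routes of width $m$ in $\mathcal I$. Its mean length is at most $1+h/6$.

Cut each route into consecutive *stages* of $h$ sets, the last of which may be shorter. A route of length $n$ has at most $1+(n-1)/h$ stages, so the mean number of stages in one period is less than $2$. *Component* $\iota$ uses the $\iota$th route of every period. Let $t_\iota$ be its total number of stages. There are at most $1+192hR/N$ periods, so the mean of the $t_\iota$ satisfies

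$$\bar t\le2+384hR/N. \tag{5.3}$$

*Part 2* (construction). We describe one component and omit its index. Stage $i$ is *opened* as follows.

- Introduce new vectors $d_i$ and $a_i$.
- Add the orthogonal projector onto $2a_i-d_i$ to every early $B_l$.
- If $i>1$, add $\sqrt{2/5}$ times the orthogonal projector onto $d_i-b_{i-1}$ to every late $B_l$. Here $b_{i-1}$ is the last vector of the previous stage.

Stage $1$ is opened before the method starts, and the target is $\tilde y_N=H^{-1/2}\sum_\iota d_1^\iota$.

Within stage $i$, install gates as in Theorem 5.2, with $\vartheta=1$, along a chain of new vectors that starts from $a_i$. Call the last vector $b_i$. The gates carry $a_i$ to $\mu_ib_i$, where $1\ge\mu_i\ge\exp(-8h/m)>1/2$. When the last gate is installed, add $(2\mu_i-1)b_ib_i^T$ to $\tau A_{l^*}$ and open the next stage at once.

The last gate of a period is installed after that period ends. In the final period it is installed after the output has been given. With $t=t_\iota$, the vectors $b_t$ and $d_{t+1}$ are therefore orthogonal to every $\bar u_l$. Complete the stages $t+1,\dots,2t$ with one gate each, on any $m$ levels of $\mathcal I$, and open no further stage.

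The gates preserve earlier answers by (4.1) and (∗), as in Theorem 5.2. Every other modification acts only on vectors introduced since the last answer was given, so (∗) applies to it too. At any one level, the added terms act on mutually orthogonal subspaces. This gives the stated bounds on $A_l$ and $B_l$.

*Part 3* (the optimal control). Put $\Phi_l=(I+\tau A_N)^{-1}\cdots(I+\tau A_l)^{-1}$. The optimality conditions give $u_l=B_l\Phi_l^Tp$, where

$$\Big(\frac rsI+\mathcal W\Big)p=\tilde y_N,\qquad\mathcal W=\tau\sum_l\Phi_lB_l^2\Phi_l^T. \tag{5.4}$$

For late $l$ we have $\Phi_l=I$. For early $l$ we have $\Phi_la_i=b_i/2$ and $\Phi_ld_i=d_i$. The contribution of one component to $\mathcal W$ is thus

$$\gamma\sum_{i=1}^{2t}(b_i-d_i)(b_i-d_i)^T+\gamma\sum_{i=1}^{2t-1}(d_{i+1}-b_i)(d_{i+1}-b_i)^T,\qquad\gamma=\frac{N_1}{5N}\in\Big[\frac1{50},\frac1{40}\Big].$$

This is $\gamma$ times the Laplacian of the path $d_1,b_1,\dots,d_{2t},b_{2t}$.

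Let $\pi_1,\dots,\pi_{4t}$ be the coordinates of $\sqrt H\,p$ along this path. Put $\varphi_j=\gamma(\pi_j-\pi_{j+1})$ for $0<j<4t$, with $\varphi_0=1$ and $\varphi_{4t}=0$. Then (5.4) reads $(r/s)\pi_j=\varphi_{j-1}-\varphi_j$. Taking differences gives

$$\varphi_{j-1}-2\varphi_j+\varphi_{j+1}=\frac r{s\gamma}\varphi_j .$$

Define $\alpha>0$ by $2\cosh\alpha-2=r/(s\gamma)$, so that $\alpha\le8\sqrt{r/s}$. The solution is $\varphi_j=\sinh(\alpha(4t-j))/\sinh(4\alpha t)$. In particular,

$$\varphi_{2t}=\frac1{2\cosh(2\alpha t)}\ge\frac12\exp(-2\alpha t).$$

Consider the part of $\mathbf u$ at the late levels in the direction $d_{t+1}-b_t$. Its squared $\tau$-norm is $\varphi_{2t}^2/(\gamma H)$, while the same part of $\bar{\mathbf u}$ is zero. These directions are orthogonal for different components. By Jensen's inequality,

$$\|\bar{\mathbf u}-\mathbf u\|_\tau^2\ge\frac1{4\gamma H}\sum_\iota\exp(-4\alpha t_\iota)\ge\exp(-4\alpha\bar t).$$

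Now (5.3) and $h\le2\sqrt{\lambda P}$ give (5.2). □

If the error is at most $\epsilon\le e^{-64}$, then (5.2) gives $L/2\le C\sqrt{r/s}\,R\sqrt{\lambda P}/N$. This completes the proof of (1.5).

## 6. Conclusion.

For backward Euler with arbitrary time-dependent dissipative matrices, the worst-case speedup of deterministic black-box time parallelism is $\sqrt P$, up to the logarithmic factors in (1.4) and (1.5). This holds both for simulation and for terminal control. Within this model, scalability results such as those of [15] cannot be extended to general coefficients by a better coarse propagator or by removing the double iteration. They need additional structure in time.

The order is exact for simulation with a fixed schedule and $\epsilon\le1/(8P)$. A gap of $(1+\log(N/P))^{1/2}$ remains for adaptive schedules, and a gap of $(\log2P)^{1/2}$ remains for control. For $q>0$ we have proved an upper bound and an obstruction to spectral equivalence, but no matching lower bound for the full control problem. We make no claim about randomized methods or about coarse problems built from averaged coefficients.
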